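# Asymmetry at Phase Coexistence: An Information-Spectrum Conversion Law for Translation-Invariant Finite-Range Gibbs States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetry breaking is a resource for clocks and reference frames, and the resource theory of asymmetry asks when one such resource can be turned into another. For identical copies of finite-dimensional states, the answer was recently shown to be given by a family of quantum Fisher information (QFI) matrices. However, an interacting system can have coexisting phases, and then the values of these matrices no longer determine convertibility. In this Letter, we regard QFI as the mean of an observable and use its whole probability distribution. We treat Gibbs states of translation-invariant finite-range spin Hamiltonians on tori, in any dimension and at any positive temperature, under on-site actions of any compact Lie group. Conversion with vanishing error is possible if and only if the symmetry subgroups are nested and the limiting distributions of the input stochastically dominate those of the output. No decay of correlations is assumed. The same distributions determine the optimal success probability. As a consequence, the U(1) coherence cost of such a state is the upper edge of its distribution, and can exceed its QFI density. We also find that postselection with non-vanishing probability never improves an i.i.d. conversion rate between finite-dimensional states.

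***Introduction.***— A state that is not invariant under a symmetry group can serve as a clock or a reference frame. The resource theory of asymmetry (RTA) measures this ability by asking which states can be converted into which by operations that respect the symmetry [2,3]. For time translations, the resource is energetic coherence.

For independent and identically distributed (i.i.d.) states, the problem has been solved. For U(1), QFI gives the conversion rates among pure states and the coherence cost [2,4]. For a compact Lie group, the quantum geometric tensor gives the pure-state rates [5], and a one-parameter family of QFI matrices gives the rates among all finite-dimensional states [6].

Much less is known for correlated states. Yamaguchi and Tajima [1] introduced spectral sup- and inf-QFI rates for U(1). They identified these with the coherence cost of general sequences and the distillable coherence of pure sequences, respectively. Smoothed skew informations bound the same quantities [7].

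In comparison with the information-spectrum theory of entropy [8], two things are missing. First, the spectral entropy rates are the edges of a probability distribution, whereas the spectral QFI rates are defined by an optimization with no distribution behind it. Second, two rates give only a necessary condition and a different sufficient condition for conversion. They leave the intermediate cases undecided.

In this Letter, we supply both ingredients for Gibbs states of translation-invariant finite-range Hamiltonians. We introduce the *observed QFI*, an operator whose mean is the QFI density. It is modeled on the observed information of classical statistics [9]. Its distribution is concentrated at one point in a unique phase, but can have several peaks at coexistence. We prove that this distribution and the symmetry subgroup together decide convertibility and fix the optimal success probability. These results are asymptotic counterparts in RTA of the theorems of Nielsen [10] and Vidal [11]. They hold at critical points and at first-order transitions alike.

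The main difficulty is the converse. Monotonicity of QFI constrains only an average, so it does not prevent an operation from strengthening some branches at the expense of others. We exclude this possibility by an uncertainty principle of Hardy type [12].

We also need a Gaussian description of each phase. The quantum central limit theorems of Ref. [13] use clustering of correlations, and the local asymptotic normality results of Refs. [6,14] concern i.i.d. states and Markov chains. Here Gaussianity is derived from an exact identity, in the manner of Gaudin's proof of Wick's theorem [15]. The limit is a quantum version of a mixed normal experiment [16].

***Resource theory of asymmetry (RTA).***— Let $G$ be a compact Lie group of dimension $k$. We consider sequences of spin systems on $d$-dimensional discrete tori with $N_m=\ell_m^d$ sites, where $N_m/m$ is bounded above and away from zero. Each site carries a fixed finite-dimensional unitary representation of $G$. The action on all sites is denoted by $U_g$, and its generators are defined by $U_{\exp u}=e^{-iH_u}$, $H_u=\sum_a u_aH_a$. We write
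$$\rho^g:=U_g\rho U_g^\dagger,\qquad \rho_{m,u}:=\rho_m^{\exp(u/\sqrt m)}\quad(u\in\mathbb R^k).$$

A sequence $\hat\rho=\{\rho_m\}_m$ is called *thermal* if $\rho_m=e^{-K}/\mathrm{Tr}\,e^{-K}$, where $K=\sum_x\kappa_x$ is the sum of the translates of a fixed local self-adjoint operator $\kappa$. The inverse temperature is absorbed into $\kappa$. The sequence is called *i.i.d.* if $\rho_m=\rho^{\otimes N_m}$ for a single-site state $\rho$ of any rank. In both cases the subgroup $\mathrm{Sym}(\hat\rho):=\{g\mid\rho_m^g=\rho_m\}$ is independent of $m$ for large $m$, as shown in the Supplemental Material (SM).

The input $\hat\rho$ and the output $\hat\sigma$ may have different lattices, sizes and representations. Primes refer to the output. A conversion rate is encoded in the ratio $N'_m/N_m$.

An *operation* is a completely positive trace-nonincreasing map. It is *covariant* if $\mathcal E(\varrho^g)=\mathcal E(\varrho)^g$ for all $\varrho$ and $g$. For $0<p\le1$, we write $\hat\rho\succ_p\hat\sigma$ if there are covariant operations with
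$$\|\mathcal E_m(\rho_m)-p\,\sigma_m\|_1\to0 .$$
This is conversion with vanishing error and success probability $p$. The case $p=1$ is the usual asymptotic convertibility, since an operation can be completed to a covariant channel by preparing the maximally mixed state upon failure.

For $G=\mathrm U(1)$, a coherence bit is the state $(|0\rangle+|1\rangle)/\sqrt2$ with generator $|1\rangle\langle1|$. As in Ref. [1], the coherence cost $C_{\rm cost}(\hat\sigma)$ is the infimum of the $R>0$ for which $\lceil Rm\rceil$ coherence bits can be converted into $\hat\sigma$ with $p=1$. The distillable coherence $C_{\rm dist}(\hat\sigma)$ is the supremum for the reverse conversion, and is zero if there is no such $R$.

***Main results.***— For $0<q<1$, define the logarithmic derivatives $L_a^q$ by
$$-i[H_a,\rho_m]=q\,L_a^q\rho_m+(1-q)\,\rho_mL_a^q. \tag{1}$$
For a singular i.i.d. state, we take the sum of the single-site solutions whose block on $\ker\rho$ vanishes. We define the *observed QFI* as the matrix of operators
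$$\mathsf F^q_{ab}:=\frac im\,\big[H_b,(L_a^q)^\dagger\big]. \tag{2}$$
Its expectation in $\rho_m$ is $\mathcal F^q(\rho_m)/m$, where $\{\mathcal F^q\}$ is the family of QFI matrices used in Ref. [6]. The standard QFI is the member $q=1/2$.

Let $\mathcal P$ be the set of families $F=(F^q)$ of positive semidefinite $k\times k$ matrices indexed by rational $q\in(0,1)$, with the product topology. We write $F\ge F'$ if $F^q\ge F'^q$ for all $q$. A set $S\subset\mathcal P$ is *increasing* if $F'\in S$ and $F\ge F'$ imply $F\in S$.

For thermal and i.i.d. sequences, the operators in Eq. (2) are bounded in $m$ and commute asymptotically. Every subsequence contains one along which their joint moments converge to those of a compactly supported probability measure $\mu$ on $\mathcal P$ (SM). We call such a $\mu$ an *information spectrum* of $\hat\rho$.

The main theorem of this Letter is the following.

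**Theorem 1.** *Let $\hat\rho$ be thermal or i.i.d., let $\hat\sigma$ be thermal, and let $0<p\le1$. Then $\hat\rho\succ_p\hat\sigma$ if and only if $\mathrm{Sym}(\hat\rho)\subset\mathrm{Sym}(\hat\sigma)$ and*
$$\mu(S)\ge p\,\mu'(S)\quad\text{for all closed increasing } S\subset\mathcal P \tag{3}$$
*whenever $\mu$ and $\mu'$ are information spectra of $\hat\rho$ and $\hat\sigma$ along a common subsequence. The "only if" part also holds when $\hat\sigma$ is i.i.d. of any rank.*

For $p=1$, Eq. (3) is stochastic dominance. If the subgroups are nested and both spectra exist along the full sequence, the optimal success probability for a thermal output is
$$p_{\max}=\inf_{S:\ \mu'(S)>0}\frac{\mu(S)}{\mu'(S)}, \tag{4}$$
where $S$ is closed and increasing. This has the form of Vidal's formula, with increasing sets in place of tails of Schmidt coefficients.

The spectra of an i.i.d. sequence are point masses. So are those of a thermal sequence whose Hamiltonian has only one translation-invariant equilibrium state (SM). Between two point masses, Eq. (3) is an inequality between QFI densities and does not depend on $p$.

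By Theorem 1 of Ref. [6], the deterministic i.i.d. rate for nested subgroups is $\sup\{R\mid\mathcal F^q(\rho)\ge R\mathcal F^q(\sigma)\ \forall q\}$. We therefore obtain a stronger converse for that theorem.

**Corollary 2.** *Let $\rho$ and $\sigma$ be finite-dimensional states. If $\{\rho^{\otimes m}\}\succ_p\{\sigma^{\otimes\lceil Rm\rceil}\}$ for some $p>0$, then every rate below $R$ is achievable deterministically.*

It matters here that $p$ does not vanish, since pure clocks can be replicated at unbounded rates with vanishing success probability [17].

For U(1), the cost becomes the edge of a distribution, as in the theory of entropy.

**Theorem 3.** *Let $G=\mathrm U(1)$ and let $\hat\sigma$ be thermal. Then $C_{\rm dist}(\hat\sigma)=0$ and*
$$C_{\rm cost}(\hat\sigma)=\inf\Big\{R\ \Big|\ \lim_{m\to\infty}\mathrm{Tr}\big[\sigma_m\,\mathbb 1(\mathsf F^{1/2}>R)\big]=0\Big\}, \tag{5}$$
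*where $\mathsf F^{1/2}$ is the observed QFI of $\sigma_m$ and $\mathbb 1(\cdot)$ denotes a spectral projection.*

***Conversion at phase coexistence.***— The following example shows that the distribution cannot be replaced by its mean. On each site of the square lattice, place an Ising spin $s_x$ and a qubit. Let U(1) act on the qubit with generator $|1\rangle\langle1|$. Put $\tau_+=(I+rX)/2$ and $\tau_-=I/2$, where $X$ is the Pauli matrix and $0<r<1$. Define
$$\rho_m^{(\beta)}\propto\sum_s e^{\beta\sum_{\langle xy\rangle}s_xs_y}\,|s\rangle\langle s|\otimes\bigotimes_x\tau_{s_x},\qquad N_m/m\to1 .$$
This sequence is thermal, and its symmetry subgroup is trivial. Every QFI equals $N_m\mathcal F^q(\tau_+)/2$, independently of $\beta$.

Given $s$, the observed QFI concentrates at $\mathcal F^q(\tau_+)$ times the fraction of plus spins. On the torus, this fraction tends in distribution to $(1\pm M)/2$ with probability $1/2$ each. Here the spontaneous magnetization is $M=(1-\sinh^{-4}2\beta)^{1/8}$ in the ordered phase and $M=0$ otherwise [18]. Theorem 3 gives
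$$C_{\rm cost}(\hat\rho^{(\beta)})=\frac{r^2}{2}\,(1+M), \tag{6}$$
which exceeds the QFI density $r^2/2$ in the ordered phase. By Theorem 1, the optimal deterministic rate from $\beta$ to $\beta'$ is
$$\min\Big\{\frac{1+M}{1+M'},\ \frac{1-M}{1-M'}\Big\}. \tag{7}$$
If $M\ne M'$, the rate is below one in both directions, although all the QFIs agree.

***Proof of Theorem 1.***— A *$p$-coupling* is a measure on $\mathcal P\times\mathcal P$ that is concentrated on $\{F\ge F'\}$, has first marginal at most $\mu$, and has second marginal $p\mu'$. Its existence clearly implies Eq. (3).

For the converse we use Strassen's theorem [19]. It states that, on a Polish space with a closed partial order, two probability measures that are ordered on all closed increasing sets have an ordered coupling. Apply it to $\mu$ and $p\mu'+(1-p)\delta_0$, noting that $0$ is the least element of $\mathcal P$, and keep the part of the coupling that belongs to $p\mu'$. Thus Eq. (3) is equivalent to the existence of a $p$-coupling.

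In the SM we define *good* subsequences. Every subsequence contains a good one, and both spectra exist along it. The following are the key lemmas. In all three, $\hat\rho$ and $\hat\sigma$ are thermal or i.i.d., and limits are taken along a good subsequence.

**Lemma 4.** *If $\hat\rho\succ_p\hat\sigma$, then a $p$-coupling exists.*

**Lemma 5.** *Suppose that $\hat\sigma$ is thermal and that a $p$-coupling exists. For every $\epsilon>0$ and every bounded set $\mathcal U\subset\mathbb R^k$, there are operations $\mathcal L_m$, not necessarily covariant, such that*
$$\limsup_m\ \sup_{u\in\mathcal U}\|\mathcal L_m(\rho_{m,u})-p\,\sigma_{m,u}\|_1\le\epsilon .$$

**Lemma 6.** *(i) If $\hat\rho\succ_p\hat\sigma$, then $\mathrm{Sym}(\hat\rho)\subset\mathrm{Sym}(\hat\sigma)$.*

*(ii) Give $\mathcal X=G/\mathrm{Sym}(\hat\rho)$ an invariant Riemannian metric. There are a constant $C$ and measurements with outcomes in $\mathcal X$ with the following property. If $g$ is Haar random and $\rho_m^g$ is measured, then for every $t>0$ the outcome is farther than $t/\sqrt m$ from the coset of $g$ with probability at most $C/t^2+o(1)$.*

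Lemmas 4 and 6(i) give the "only if" part.

For the "if" part, suppose that the conditions hold but conversion fails. Then the optimal error stays bounded away from zero along some subsequence, which we may take to be good. We reach a contradiction with the estimate-and-convert strategy of Ref. [5]. Since a correlated state has no spare copies, we make the estimate by a gentle measurement.

Fix $\delta>0$ and choose $t$ with $C/t^2\le\delta$. Divide $\mathcal X$ into finitely many coordinate patches with piecewise smooth boundaries, and cut these along a cubic grid. For a sufficiently large $s$, independent of $m$, this gives cells of diameter at most $s/\sqrt m$ such that the points within $t/\sqrt m$ of another cell have measure at most $\delta$ for large $m$.

Let $M_c$ be the measurement operator for an outcome in the cell $c$. The Haar-averaged probability of reporting a wrong cell is eventually at most $3\delta$.

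Choose $g_c$ with coset in $c$. If the coset of $g$ lies in $c$, then $g=g_c\exp(u/\sqrt m)h$, where $h\in\mathrm{Sym}(\hat\rho)$ and $u$ belongs to a ball $\mathcal U$ independent of $m$. Since $h$ fixes both states,
$$\rho_m^g=(\rho_{m,u})^{g_c},\qquad \sigma_m^g=(\sigma_{m,u})^{g_c}.$$
Take $\mathcal L_m$ from Lemma 5 with $\epsilon=\delta$, and set
$$\mathcal N_m(\varrho):=\sum_c\Big[\mathcal L_m\big((M_c^{1/2}\varrho M_c^{1/2})^{g_c^{-1}}\big)\Big]^{g_c}.$$
The gentle measurement lemma [20] states that $\|M^{1/2}\varrho M^{1/2}-\varrho\|_1\le\sqrt{8(1-\mathrm{Tr}M\varrho)}$ for a state $\varrho$ and $0\le M\le I$. Hence, for large $m$,
$$\int\|\mathcal N_m(\rho_m^g)-p\,\sigma_m^g\|_1\,dg\le5\delta+\sqrt{24\delta}.$$
The operation $\mathcal E_m(\varrho):=\int[\mathcal N_m(\varrho^g)]^{g^{-1}}dg$ is covariant, and its error on $\rho_m$ obeys the same bound. Since $\delta$ is arbitrary, this is a contradiction. ∎

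***Conclusion and Discussions.***— For Gibbs states of translation-invariant finite-range Hamiltonians, we have shown that asymptotic convertibility is decided by the symmetry subgroup and the distribution of the observed QFI. The result has a simple interpretation. A covariant conversion may send different input phases to different output phases, but it can never send a positive fraction of the probability to a phase that is more informative in any direction.

In quantum thermodynamics, the information spectrum collapses for ergodic states and a single potential governs conversion [21]. The collapse in a unique phase is the analogous statement here, and Theorem 1 describes what replaces it at coexistence.

Our direct part requires a thermal output, uses operations that need not be spatially local, and gives no rate of convergence. Gapless ground states and long-range interactions are not covered.

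---

# Supplemental Material

We first show that the logarithmic derivatives are quasi-local and construct the phases of a sequence. We then prove Lemmas 4–6 and Theorem 3.

We usually drop the index $m$ and write $\langle A\rangle=\mathrm{Tr}\rho_mA$. The letter $C$ denotes constants independent of $m$, and $D(\cdot\|\cdot)$ is the relative entropy with natural logarithms. Every construction for $\hat\rho$ has a primed copy for $\hat\sigma$.

## Quasi-locality of the logarithmic derivatives

Let $\mathcal Q$ be the space of sequences $A=\sum_x\sum_{r\ge0}a_{x,r}$, where $a_{x,r}$ is supported within distance $r$ of $x$ and $\sup_{m,x}\|a_{x,r}\|$ decays faster than any power of $r$. Then $\|A\|=O(m)$, and $\mathcal Q$ is closed under adjoints and commutators.

For finite-range $K$, the space $\mathcal Q$ is also closed under
$$A\mapsto\int w(t)\,e^{itK}Ae^{-itK}\,dt\qquad\text{if }\int|w(t)|\,(1+|t|)^n\,dt<\infty\text{ for all }n. \tag{S1}$$
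Indeed, by the Lieb–Robinson bound [22], $e^{itK}a_{x,r}e^{-itK}$ is within $C(1+r)^d\|a_{x,r}\|e^{v|t|-s}$ of an operator supported within distance $r+s$ of $x$, for some constant $v$. It then suffices to split the integral at $|t|=s/2v$.

**Lemma 7.** *Let $\hat\rho$ be thermal or i.i.d. Then $L_a^q\in\mathcal Q$, and $\|[A,\rho^{1/2}]\|_2=O(\sqrt m)$ for every $A\in\mathcal Q$.*

*Proof.* We may take $A$ self-adjoint. In the i.i.d. case, $L_a^q$ is a sum of single-site terms, and $A$ has variance $O(m)$. Both claims follow.

In the thermal case, we use a filter as in quantum belief propagation [23]. Let $E_i$ and $\lambda_i$ be the eigenvalues of $K$ and $\rho$. The solution of Eq. (1), with $A$ in place of $H_a$, is
$$L_{ij}=-\chi_q(E_i-E_j)\,(i[K,A])_{ij},\qquad \chi_q(\nu)=\frac{1-e^{-\nu}}{\nu\,(q+(1-q)e^{-\nu})}.$$
The function $\chi_q$ is smooth, and it and all its derivatives are square integrable. By the Cauchy–Schwarz inequality, its Fourier transform satisfies the condition in Eq. (S1). Thus $L\in\mathcal Q$. Taking $q=1/2$, we get
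$$\|[A,\rho^{1/2}]\|_2^2\le\sum_{ij}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}|A_{ij}|^2=\tfrac12\langle i[A,L]\rangle=O(m).\qquad∎$$

In particular, $\|[H_a,\rho]\|_1=O(\sqrt m)$. Hence $u\mapsto\rho_{m,u}$ is Lipschitz in trace norm, uniformly in $m$.

For thermal states we also use two sum rules. With $J_u:=i[K,H_u]$,
$$\sum_{ij}|\lambda_i-\lambda_j|\,|E_i-E_j|^n\,|(H_u)_{ij}|^2=\begin{cases}\langle[H_u,[K,H_u]]\rangle&(n=1)\\ \langle[J_u,[K,J_u]]\rangle&(n=3),\end{cases} \tag{S2}$$
and both right-hand sides are $O(m)$.

Finally, a traceless sum of translates of a local operator vanishes if and only if it commutes with all operators at one site. This condition is the same on all large tori and on the infinite lattice. Applying it to $K^g-K$ shows that $\mathrm{Sym}(\hat\rho)$ is independent of $m$ for large $m$. For i.i.d. sequences this is obvious.

## Phases and their Gaussian fluctuations

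Let $\mathcal V_{\mathbb C}$ be the complex span of the $L_a^q$ with rational $q$. It is closed under adjoints because $(L^q_a)^\dagger=L_a^{1-q}$. Let $\mathcal V$ be its self-adjoint part.

Equation (1) says that, for every operator $Y$,
$$i\langle[H_a,Y]\rangle=q\langle YL_a^q\rangle+(1-q)\langle L_a^qY\rangle. \tag{S3}$$
Equivalently, $\langle YL_a^q\rangle=\langle[iH_a-(1-q)L_a^q,\,Y]\rangle$. We can therefore choose a linear map $X\mapsto\tilde X$ from $\mathcal V_{\mathbb C}$ to $\mathcal Q$ such that
$$\langle YX\rangle=\langle[\tilde X,Y]\rangle\quad\text{for every operator }Y. \tag{S4}$$
For $X,Y\in\mathcal V_{\mathbb C}$ and $\gamma\in\mathbb C^k$, put
$$\Gamma(Y,X):=\frac{[\tilde X,Y]}m,\qquad\zeta_\gamma(Y):=\frac{i[H_\gamma,Y]}m,\qquad L_\gamma^q:=\sum_a\gamma_aL^q_a .$$

Call $A/m$ *macroscopic* if $A\in\mathcal Q$. Two macroscopic operators have a commutator of norm $O(1/m)$. Consider the C\*-algebra of bounded operator sequences modulo those tending to zero. Let $\mathcal C$ be the unital subalgebra generated by all $\Gamma(Y,X)$, all $\zeta_\gamma(Y)$, and the spatial averages of all local operators. It is commutative and separable, so $\mathcal C=C(\Omega)$ for a compact metric space $\Omega$.

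We use the same symbol for $f\in\mathcal C$ and for a representing sequence. Nonnegative functions with sum at most one are always represented by positive operators with sum at most one. By polynomial approximation and Lemma 7,
$$\|[f,e^{iA/\sqrt m}]\|\to0,\qquad\|[f,\rho^{1/2}]\|_2\to0\qquad(f\in\mathcal C,\ A=A^\dagger\in\mathcal Q). \tag{S5}$$

A subsequence is *good* if $\langle f\rangle$ converges along it for all $f\in\mathcal C$, and likewise for the output. Separability shows that every subsequence contains a good one. Fix one. The limit is $P(f)=\int f\,dP$ for a probability measure $P$ on $\Omega$. We call the points of $\mathrm{supp}\,P$ *phases*.

A *word* is a product of macroscopic letters and of fluctuation letters $X/\sqrt m$ with $X\in\mathcal V_{\mathbb C}$. Let a word $w$ have fluctuation letters $X_1,\dots,X_n$, in this order, and let $f$ be the product of its macroscopic letters. Then
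$$\langle w\rangle=\Big\langle f\sum_{\text{pairings}}\ \prod_{\text{pairs }i<j}\Gamma(X_i,X_j)\Big\rangle+O(m^{-1/2}). \tag{S6}$$

We prove this by induction on $n$. Exchanging a macroscopic letter with a fluctuation letter produces $m^{-1/2}$ times a word with $n-1$ fluctuation letters. We may therefore assume that $w=w'X_n/\sqrt m$. By Eq. (S4), $\langle w\rangle=\langle[\tilde X_n,w']\rangle/\sqrt m$. Expand this commutator by the Leibniz rule. Each macroscopic letter contributes $O(m^{-1/2})$, and each letter $X_i/\sqrt m$ is replaced by $\Gamma(X_i,X_n)$. This proves Eq. (S6).

Apply Eq. (S6) to $f^\dagger X^\dagger Xf/m$, with $f$ a polynomial in the generators of $\mathcal C$. It follows that $\Gamma(X^\dagger,X)\ge0$ at every phase. Thus, at each phase and for each $q\in(0,1)$,
$$\langle Y,X\rangle_q:=q\,\Gamma(Y^\dagger,X)+(1-q)\,\Gamma(X,Y^\dagger)$$
is a positive semidefinite Hermitian form on $\mathcal V_{\mathbb C}$. Next insert $fY^\dagger/m$ into Eq. (S3) and use Eq. (S6). For rational $q$ we find, at every phase,
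$$\zeta_\gamma(Y^\dagger)=\langle Y,L_\gamma^q\rangle_q. \tag{S7}$$
The value $F^q(\omega)$ of the observed QFI at a phase $\omega$ therefore satisfies
$$\gamma^\dagger F^q(\omega)\gamma=\|L^q_\gamma\|_q^2=\sup_{\|Y\|_q\le1}|\zeta_\gamma(Y^\dagger)|^2. \tag{S8}$$
In particular, $F(\omega)\in\mathcal P$. The information spectrum $\mu$ is the law of $F(\omega)$ under $P$.

We use the last expression in Eq. (S8) to define $F^q(\omega)$ for irrational $q$. Since
$$\|\cdot\|_q^2\le\max\Big\{\frac q{q'},\frac{1-q}{1-q'}\Big\}\|\cdot\|_{q'}^2, \tag{S9}$$
the matrix $F^q(\omega)$ is jointly continuous in $q$ and the phase $\omega$.

We also need a limiting Hilbert space. Fix a free ultrafilter on the good subsequence, and take limits along it whenever they need not otherwise exist. Let $\mathcal H$ be the ultraproduct of the Hilbert–Schmidt spaces. Its vectors are sequences bounded in $\|\cdot\|_2$, with inner product $\lim\mathrm{Tr}\,v_m^\dagger v_m'$, modulo null vectors. Bounded operator sequences act by left multiplication. Put $\Xi:=(\rho_m^{1/2})$.

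By Eq. (S6), each word $w$ defines a vector $w\Xi$, in which the macroscopic letters may be moved to the left. For letters $x_j=X_j/\sqrt m$, with $X_j$ in a bounded subset of a finite-dimensional subspace,
$$\|x_1\cdots x_n\Xi\|\le C^n\sqrt{n!}. \tag{S10}$$
Hence, for fixed $n$, the power series $e^{x_1}\cdots e^{x_n}\Xi$ converges absolutely. On a finite-dimensional subspace it is an entire function of the $X_j$, of norm at most $Ce^{C\sum|X_j|^2}$. If $x_1$ is anti-Hermitian, Taylor's formula at finite $m$ shows that the series for $e^{x_1}$ agrees with the action of the unitary sequence $e^{x_1}$.

Summing Eq. (S6) gives, for $f\in\mathcal C$,
$$\langle\Xi,fe^{x_1}\cdots e^{x_n}\Xi\rangle=\int f\exp\Big(\tfrac12\sum_j\Gamma(X_j,X_j)+\sum_{i<j}\Gamma(X_i,X_j)\Big)dP. \tag{S11}$$
For $B\in\mathcal V$, put $W(B):=e^{iB/\sqrt m}$. Taylor's formula gives, in operator norm,
$$e^{iH_u/\sqrt m}\,\frac B{\sqrt m}\,e^{-iH_u/\sqrt m}=\frac B{\sqrt m}+\zeta_u(B)+O(m^{-1/2}). \tag{S12}$$
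Combining Eqs. (S5), (S11) and (S12), we obtain
$$\lim\mathrm{Tr}\big[\rho_{m,u}fW(B_1)\cdots W(B_n)\big]=\int f\exp\Big(i\sum_j\zeta_u(B_j)-\tfrac12\sum_j\Gamma(B_j,B_j)-\sum_{i<j}\Gamma(B_i,B_j)\Big)dP. \tag{S13}$$

Only elements of $\mathcal V_{\mathbb C}$ are claimed to have conditionally Gaussian fluctuations. An order parameter, or $H_a$ itself, may fluctuate anomalously.

## Proof of Lemma 4

We need a form of the Bernstein–Siciak theorem on separately analytic functions [24].

**Lemma 8.** *Let $\Theta(x,y)$ be a function on $\mathbb R^2\times\mathbb R^2$. Suppose that, when either argument is fixed and real, $\Theta$ extends to an entire function of the other, bounded by $Ce^{C(|x|^2+|y|^2)}$. Then $\Theta$ extends to an entire function on $\mathbb C^4$ with a bound of the same form.*

*Proof.* Cauchy's estimates show that $\Theta$ is continuous. Put $h=\Theta\,e^{-(C+1)(x\cdot x+y\cdot y)}$. For real $x,y,a$,
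$$|h(x+ia,y)|\le Ce^{-|x|^2-|y|^2+(2C+1)|a|^2}.$$
Shifting the contour in $x$ gives $|\hat h(\xi,\eta)|\le C'e^{-2c|\xi|^2}$ for the Fourier transform, with some $c>0$. In the same way, $|\hat h|\le C'e^{-2c|\eta|^2}$. Taking the geometric mean gives $|\hat h|\le C'e^{-c(|\xi|^2+|\eta|^2)}$. Fourier inversion proves the claim. ∎

*Step 1: The joint distribution of phases.* Let $\mathcal E_m$ realize $\hat\rho\succ_p\hat\sigma$. Write $\mathcal E_m(\varrho)=\mathrm{Tr}_EV_m\varrho V_m^\dagger$ with contractions $V_m$. They define a contraction $V$ from $\mathcal H$ to a larger ultraproduct, on which bounded sequences of output operators act.

For $f\in\mathcal C$ and $f'\in\mathcal C'$, put
$$\pi(f\otimes f'):=\langle V\Xi,f'Vf\Xi\rangle=\lim\mathrm{Tr}[f'\mathcal E_m(f\rho_m)].$$
By Eq. (S5), this is nonnegative when $f,f'\ge0$. It therefore defines a positive measure on $\Omega\times\Omega'$. Its first marginal is at most $P$, and its second marginal is $pP'$. The image of $\pi$ in $\mathcal P\times\mathcal P$ is a $p$-coupling, provided that $F(\omega)\ge F'(\omega')$ on $\mathrm{supp}\,\pi$.

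Suppose that this fails at $(\omega_0,\omega_0')\in\mathrm{supp}\,\pi$. By continuity in $q$, there are a rational $q\ne1/2$ and $\gamma\in\mathbb C^k$ such that
$$\gamma^\dagger F'^q(\omega_0')\gamma-\gamma^\dagger F^q(\omega_0)\gamma=4\delta>0. \tag{S14}$$

*Step 2: Two real planes.* Write $L=L_\gamma^q$. For $z\in\mathbb C^2$, put
$$Y(z):=qz_1L+(1-q)z_2L^\dagger,\qquad y(z):=Y(z)/\sqrt m .$$
Consider the real planes
$$\Pi_{\rm u}:=\{((1-q)\alpha,-q\bar\alpha)\mid\alpha\in\mathbb C\},\qquad\Pi_{\rm d}:=\{(\alpha,\bar\alpha)\mid\alpha\in\mathbb C\}.$$
Each is the image of $\mathbb R^2$ under an invertible complex-linear map.

On $\Pi_{\rm u}$, the operator $y(z)$ is anti-Hermitian, so $e^{y(z)}$ is unitary. On $\Pi_{\rm d}$, it generates a displacement along the group. Indeed, with $u=2\,\mathrm{Re}(\alpha\gamma)$, Eq. (1) and its adjoint give
$$y\rho+\rho y^\dagger=-i[H_u,\rho]/\sqrt m. \tag{S15}$$
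For $z=(\alpha,\bar\alpha)$, put $c_\alpha:=\zeta_u(Y(z))\in\mathcal C$. Since $\zeta_\gamma(X)^\dagger=\zeta_{\bar\gamma}(X^\dagger)$,
$$\mathrm{Re}\,c_\alpha=|\alpha|^2\,\mathrm{Re}(\gamma^\dagger\mathsf F^q\gamma)+\mathrm{Re}\big(\alpha^2\zeta_\gamma(L)\big). \tag{S16}$$

We claim that the vector
$$v_\alpha:=e^{-c_\alpha/2}e^{y(\alpha,\bar\alpha)}\,\Xi \tag{S17}$$
has a representative with $v_mv_m^\dagger=\rho_{m,u}$.

To see this, let $A=y+iH_u/\sqrt m$. Equation (S15) says that $A\rho+\rho A^\dagger=0$. Hence
$$v(s):=e^{-isH_u/\sqrt m}e^{sA}\rho^{1/2}$$
satisfies $v(s)v(s)^\dagger=\rho_{m,su}$. By Eq. (S12), it also satisfies $\dot v=(y-sc_\alpha+O(m^{-1/2}))v$ for $0\le s\le1$.

For a word $w$, set $\Delta_w(s):=\langle w\Xi,\ v(s)-e^{-s^2c_\alpha/2}e^{sy}\Xi\rangle$. Then
$$\Delta_w(s)=\int_0^s\big[\Delta_{y^\dagger w}(t)-t\,\Delta_{c_\alpha^\dagger w}(t)\big]dt .$$
The limit passes through the integral because the finite-size integrands are uniformly Lipschitz. Iterating $n$ times and using Eq. (S10) gives $|\Delta_w(s)|\le C^n/\sqrt{n!}$, so $\Delta_w=0$. Thus $v_\alpha$ is the projection of the unit vector $v(1)$ onto the closed span of the vectors $w\Xi$.

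At each phase, Eq. (S7) gives $c_\alpha=\Gamma(Y,Y)+\Gamma(Y^\dagger,Y)$. By Eq. (S11), this implies $\|v_\alpha\|=1$. Therefore $v_\alpha=v(1)$, which proves the claim.

The same construction gives $y'$, $c'_\alpha$ and $v'_\alpha$ for the output, with the same $u$.

*Step 3: An entire function.* Take continuous functions $0\le f,f'\le1$ with $f(\omega_0)=f'(\omega_0')=1$. For $z'\in\Pi_{\rm u}$ and $z\in\Pi_{\rm d}$, define
$$\Theta(z',z):=\big\langle V\Xi,\ f'e^{-y'(z')}\,V\,fe^{y(z)}\Xi\big\rangle. \tag{S18}$$
For fixed $z'\in\Pi_{\rm u}$, this formula is entire in $z$ and bounded by $Ce^{C|z|^2}$.

Now fix $z=(\alpha,\bar\alpha)$. Put $h=fe^{c_\alpha/2}$ and $\eta=Vfe^{y(z)}\Xi=Vhv_\alpha$. By Eq. (S5), $h\rho_{m,u}h^\dagger$ differs from $\rho_{m,u}^{1/2}hh^\dagger\rho_{m,u}^{1/2}$ by $o(1)$ in trace norm. By covariance, $\mathcal E_m(\rho_{m,u})=p\sigma_{m,u}+o(1)$. Consequently, for every bounded sequence $Z$ of output operators,
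$$\|Z\eta\|^2=\lim\mathrm{Tr}\big[Z^\dagger Z\,\mathcal E_m(h\rho_{m,u}h^\dagger)\big]\le\|h\|^2\,\|Zv'_\alpha\|^2 .$$
There is therefore a linear operator $T_\alpha$, of norm at most $\|h\|$, with $T_\alpha Zv'_\alpha=Z\eta$ for all such $Z$. This gives a second expression,
$$\Theta(z',z)=\big\langle V\Xi,\ T_\alpha\,f'e^{-c'_\alpha/2}\,e^{-y'(z')}e^{y'(z)}\,\Xi'\big\rangle. \tag{S19}$$
For fixed $z\in\Pi_{\rm d}$, it is entire in $z'$ and bounded by $Ce^{C(|z|^2+|z'|^2)}$.

By Lemma 8, $\Theta$ extends to an entire function on $\mathbb C^4$ with a bound of this form. By the identity theorem, the extension agrees with both partial extensions.

We restrict it to the diagonal. For $z\in\Pi_{\rm u}$, both exponentials in Eq. (S18) are unitary, so
$$|\Theta(z,z)|\le1. \tag{S20}$$
For $z=(\alpha,\bar\alpha)$, the last two exponentials in Eq. (S19) cancel, so
$$|\Theta(z,z)|\le\|fe^{c_\alpha/2}\|\,\|f'e^{-c'_\alpha/2}\|.$$
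Choose the supports of $f$ and $f'$ sufficiently small. Then Eqs. (S14) and (S16) give, for all $\alpha$,
$$|\Theta(z,z)|\le\exp\big(-\delta|\alpha|^2+\mathrm{Re}(b_0\alpha^2)\big), \tag{S21}$$
where $2b_0=\zeta_\gamma(L)(\omega_0)-\zeta'_\gamma(L')(\omega'_0)$.

*Step 4: The uncertainty principle.* Put $b=b_0/(1-2q)$ and
$$\theta(z):=\exp\big(bq^2z_1^2-\bar b(1-q)^2z_2^2\big)\,\Theta(z,z).$$
The new exponent is imaginary on $\Pi_{\rm u}$, and its real part on $\Pi_{\rm d}$ is $-\mathrm{Re}(b_0\alpha^2)$. Hence $|\theta|\le1$ on $\Pi_{\rm u}$, and $|\theta|\le e^{-\delta|\alpha|^2}$ on $\Pi_{\rm d}$.

We now separate the two planes by a quadratic polynomial, a device from the theory of polynomial convexity [25]. Both planes are invariant under $z\mapsto(e^{i\varphi}z_1,e^{-i\varphi}z_2)$. The average of $\theta$ over $\varphi$ is an entire function $\psi(w)$ of $w=z_1z_2$. Choosing $|z_1|=|z_2|$ shows that $|\psi(w)|\le Ce^{C|w|}$.

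The plane $\Pi_{\rm d}$ covers $w\ge0$, and $\Pi_{\rm u}$ covers $w\le0$. Therefore
$$|e^{\delta w/2}\psi(w)|\le e^{-\delta|w|/2}\qquad(w\in\mathbb R).$$
By the Paley–Wiener theorem, the Fourier transform of $e^{\delta w/2}\psi$ has compact support. By the exponential decay, it is analytic in a strip. So it vanishes, and $\psi=0$.

But $\psi(0)=\Theta(0,0)=\pi(f\otimes f')>0$, because $(\omega_0,\omega_0')\in\mathrm{supp}\,\pi$. This contradiction proves Lemma 4. ∎

## Proof of Lemma 5

The operation measures the input phase, extracts a Gaussian state suited to an output phase, and rebuilds the Gibbs state from it. By the Lipschitz bound after Lemma 7, we may assume that $\mathcal U$ is finite and contains $0$.

Call a Hermitian $2n\times2n$ matrix $\Sigma$ *admissible* if $\Sigma>0$ and $\mathrm{Im}\,\Sigma$ is invertible. Let $R_1,\dots,R_{2n}$ be linear combinations of the canonical operators on $L^2(\mathbb R^n)$ with $[R_i,R_j]=\Sigma_{ij}-\Sigma_{ji}$. Let $\Phi(\Sigma,z)$ be the Gaussian state with
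$$\mathrm{Tr}\,\Phi(\Sigma,z)e^{i\xi\cdot R}=e^{i\xi\cdot z-\xi\cdot\Sigma\xi/2}.$$
Then
$$D\big(\Phi(\Sigma,z)\,\|\,\Phi(\Sigma,0)\big)=\frac12\int_0^1z\cdot\big(q\Sigma+(1-q)\Sigma^T\big)^{-1}z\,dq. \tag{S22}$$
Williamson's normal form reduces this identity to one mode with quadrature variance $v>1/2$. There both sides equal $\frac12|z|^2\ln\frac{v+1/2}{v-1/2}$.

For a tuple $B=(B_j)$ in $\mathcal V$, write $\Gamma_\omega(B)$ for the matrix $(\Gamma(B_i,B_j)(\omega))$ and $\zeta_{u,\omega}(B)$ for the vector $(\zeta_u(B_j)(\omega))$.

**Lemma 9.** *Let $\omega_0$ be a phase, let $\Sigma\ge\Gamma_{\omega_0}(B)$ be admissible, and let $\epsilon>0$. There are an open neighborhood $O$ of $\omega_0$ and channels $\mathcal T_m$ such that*
$$\limsup_m\big\|\mathcal T_m(f^{1/2}\rho_{m,u}f^{1/2})-P(f)\,\Phi(\Sigma,\zeta_{u,\omega_0}(B))\big\|_1\le\epsilon P(f)$$
*for all $u\in\mathcal U$ and all continuous $f\ge0$ supported in $O$.*

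*Proof.* Write $\Sigma-\Gamma_{\omega_0}(B)$ as a Gram matrix. The corresponding field operators $Z_j$ on an auxiliary Fock space have this matrix as their vacuum two-point function. Put $W_m(\xi):=W(\xi\cdot B)\otimes e^{i\xi\cdot Z}$.

Let $|0\rangle,\dots,|l_0\rangle$ be Hermite basis vectors in $L^2(\mathbb R^n)$ whose span carries almost all the weight of the finitely many target states. By Weyl inversion, there are integrable functions $g_l$ with $\int g_l(\xi)e^{i\xi\cdot R}d\xi=|0\rangle\langle l|$. Define
$$a_l:=\int g_l(\xi)W_m(\xi)\,d\xi,\qquad\tilde a_l:=a_l\,\max\Big\{1,\sum_{j}a_j^\dagger a_j\Big\}^{-1/2}.$$
Then $\sum_l\tilde a_l^\dagger\tilde a_l\le1$. Let
$$\mathcal T_m(\varrho):=\sum_{l,l'}\mathrm{Tr}\big[\tilde a_l(\varrho\otimes|{\rm vac}\rangle\langle{\rm vac}|)\tilde a_{l'}^\dagger\big]\,|l\rangle\langle l'|,$$
with the missing trace added to $|0\rangle\langle0|$.

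Consider a polynomial in the $a_l$ and $a_l^\dagger$. By Eq. (S13) and dominated convergence, its expectation in $f^{1/2}\rho_{m,u}f^{1/2}\otimes|{\rm vac}\rangle\langle{\rm vac}|$ tends to $\int f\phi_u\,dP$. Here $\phi_u$ is continuous on $\mathrm{supp}\,P$ and independent of $f$.

At $\omega_0$, all Weyl correlation functions coincide with those of the target Gaussian state. So $\phi_u(\omega_0)$ is the expectation in that state of the same polynomial in $|0\rangle\langle l|$ and $|l\rangle\langle0|$.

The $a_l$ are bounded uniformly in $m$, so the normalizing function can be approximated uniformly by polynomials. In the Gaussian model, $\sum_ja_j^\dagger a_j$ becomes a projection, and the normalizing factor becomes the identity. Choosing $O$ small therefore makes each matrix element of the output as close as desired, relative to $P(f)$, to that of $P(f)\Phi$. ∎

The next lemma compares two phases. For finitely many modes, a comparison theorem for Gaussian shift models in terms of the same QFI family was proved in Ref. [6]. We give a direct proof of the form needed here.

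**Lemma 10.** *Let $\omega,\omega'$ be phases with $F(\omega)\ge F'(\omega')$. Let $B'$ be a tuple in $\mathcal V'$, and let $\Sigma>\Gamma'_{\omega'}(B')$. Then there is a tuple $B$ in $\mathcal V$ with $\Gamma_\omega(B)\le\Sigma$ and $\zeta_{u,\omega}(B)=\zeta'_{u,\omega'}(B')$ for all $u$.*

*Proof.* All quantities are evaluated at $\omega$ and $\omega'$. We first show that, for $q\in(0,1)$, $X'\in\mathcal V'_{\mathbb C}$ and $\epsilon>0$, there is $X\in\mathcal V_{\mathbb C}$ with
$$\zeta_u(X)=\zeta'_u(X')\ \text{ for all }u,\qquad\|X\|_q^2\le(1+\epsilon)\|X'\|_q^2. \tag{S23}$$
For rational $q$, Eq. (S8) gives $\|L'^q_\gamma\|_q\le\|L^q_\gamma\|_q$. The functional $L^q_\gamma\mapsto\langle X',L'^q_\gamma\rangle_q$ is therefore well defined and has norm at most $\|X'\|_q$. Its Riesz representative $X$ satisfies Eq. (S23), by Eq. (S7). For irrational $q$, use a nearby rational value and Eq. (S9).

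Let $\mathcal A$ be the affine set of tuples in $\mathcal V$ with $\zeta_u(B)=\zeta'_u(B')$ for all $u$. Taking self-adjoint parts in Eq. (S23) shows that it is nonempty. The Hermitian matrices that dominate $\Gamma(B)$ for some $B\in\mathcal A$ form a convex set.

Suppose that $\Sigma$ is outside this set. Separation gives a nonzero matrix $A\ge0$ with
$$\inf_{B\in\mathcal A}\mathrm{Tr}\,A\Gamma(B)\ge\mathrm{Tr}\,A\Sigma>\mathrm{Tr}\,A\Gamma'(B').$$
The strict inequality between the two ends survives the addition of a small multiple of the identity to $A$. We may therefore assume $A>0$.

Diagonalizing $A$ and $\bar A$ simultaneously by congruence, we write
$$A=\sum_jq_jv_jv_j^\dagger,\qquad\bar A=\sum_j(1-q_j)v_jv_j^\dagger,$$
where the $v_j$ form a basis and $0<q_j<1$. For a complex tuple $B=B^{(1)}+iB^{(2)}$ with self-adjoint $B^{(1)},B^{(2)}$, direct expansion gives
$$\sum_j\Big\|\sum_i(v_j)_iB_i\Big\|_{q_j}^2=2\,\mathrm{Tr}\,A\Gamma(B^{(1)})+2\,\mathrm{Tr}\,A\Gamma(B^{(2)}). \tag{S24}$$
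Apply Eq. (S23) to $X'_j=\sum_i(v_j)_iB'_i$ with $q=q_j$, and solve $\sum_i(v_j)_iB_i=X_j$ for $B$. Then $B^{(1)}\in\mathcal A$. Using Eq. (S24) for both systems gives
$$\mathrm{Tr}\,A\Gamma(B^{(1)})\le(1+\epsilon)\,\mathrm{Tr}\,A\Gamma'(B').$$
For small $\epsilon$, this is a contradiction. ∎

**Lemma 11.** *Let $\hat\sigma$ be thermal and let $\epsilon>0$. There are finitely many continuous functions $f'_j\ge0$ that sum to one on $\mathrm{supp}\,P'$, tuples $B'^j$, admissible matrices $\Sigma_j$, states $\Phi_{j,u}$ and channels $\mathcal R_m$ such that, for all $u\in\mathcal U$:*

*(a) At every phase $\omega'\in\mathrm{supp}f'_j$, we have $\Sigma_j>\Gamma'_{\omega'}(B'^j)$ and $\|\Phi(\Sigma_j,\zeta'_{u,\omega'}(B'^j))-\Phi_{j,u}\|_1\le\epsilon$.*

*(b) $\limsup_m\|\mathcal R_m(\bigoplus_jP'(f'_j)\Phi_{j,u})-\sigma_{m,u}\|_1\le\epsilon$.*

*Proof.* We drop the primes and fix $\delta>0$. The idea is to extract almost all of the relative entropy and then apply a recovery map.

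Taylor expansion of $\mathrm{Tr}(\sigma_{m,u}-\sigma_m)K$ gives
$$D(\sigma_{m,u}\|\sigma_m)=\frac{\langle[H_u,[K,H_u]]\rangle}{2m}+o(1)=\frac12\int_0^1\langle u\cdot\mathsf F^qu\rangle\,dq+o(1). \tag{S25}$$
The second equality follows from Eq. (S2) and
$$\langle u\cdot\mathsf F^qu\rangle=\frac1m\sum_{ij}\frac{(\lambda_i-\lambda_j)^2\,|(H_u)_{ij}|^2}{q\lambda_j+(1-q)\lambda_i}.$$

By Eq. (S2), the terms with $|E_i-E_j|>T$ contribute $O(T^{-2})$ to the integral. Each remaining term varies with $q$ by at most a factor $e^T$. Hence there is $q_0>0$ such that the range outside $[q_0,1-q_0]$ contributes at most $\delta$, uniformly in $m$.

On $[q_0,1-q_0]$, the integrands are equicontinuous and converge at rational points. Therefore
$$\limsup_mD(\sigma_{m,u}\|\sigma_m)\le\int d_u\,dP+\delta,\qquad d_u(\omega):=\frac12\int_{q_0}^{1-q_0}u\cdot F^q(\omega)u\,dq. \tag{S26}$$

Fix a phase $\omega_0$. Let $B$ consist of the first $2n$ members of a sequence spanning $\mathcal V$. Put $\Sigma=\Gamma_{\omega_0}(B)+\eta\Lambda$, where $\Lambda$ is admissible. Then $\Sigma$ is admissible for all small $\eta>0$.

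Let $z=\zeta_{u,\omega_0}(B)$. As $\eta\downarrow0$ and then $n\uparrow\infty$, the integrand of Eq. (S22) increases to $u\cdot F^q(\omega_0)u$, by Eq. (S8). We can therefore choose $n$ and $\eta$ so that the states $\Phi_u:=\Phi(\Sigma,\zeta_{u,\omega_0}(B))$ satisfy
$$D(\Phi_u\|\Phi_0)>d_u(\omega_0)-\delta\qquad(u\in\mathcal U).$$

Relative entropy is jointly lower semicontinuous in trace norm. So the same bound holds for all pairs of states within some distance $\epsilon_0\le\delta$ of $(\Phi_u,\Phi_0)$. Apply Lemma 9 with error $\epsilon_0/2$. Shrink the neighborhood so that (a) and $d_u\le d_u(\omega_0)+\delta$ hold at all its phases.

Finitely many such neighborhoods cover $\mathrm{supp}\,P$. Denote the associated Gaussian states by $\Phi_{j,u}$ and the channels by $\mathcal T_m^j$. Take a subordinate partition of unity $\{f_j\}$, and set
$$\mathcal T_m(\varrho):=\bigoplus_j\mathcal T_m^j(f_j^{1/2}\varrho f_j^{1/2}).$$
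A failure flag, whose probability tends to zero, completes this to a channel. Asymptotically, $\mathcal T_m(\sigma_{m,u})$ is within $\delta$ of $\bigoplus_jP(f_j)\Phi_{j,u}$. The chain rule for block-diagonal states gives
$$\liminf_mD\big(\mathcal T_m(\sigma_{m,u})\,\|\,\mathcal T_m(\sigma_m)\big)\ge\int d_u\,dP-2\delta. \tag{S27}$$

The universal recovery theorem [26] provides a channel $\mathcal R$, depending only on a faithful state $\sigma$ and a channel $\mathcal T$, such that for all states $\varrho$,
$$-2\ln\big\|\sqrt\varrho\sqrt{\mathcal R\mathcal T(\varrho)}\big\|_1\le D(\varrho\|\sigma)-D(\mathcal T(\varrho)\|\mathcal T(\sigma)).$$
By Eqs. (S26) and (S27), the right side is at most $3\delta+o(1)$ for $\varrho=\sigma_{m,u}$. The Fuchs–van de Graaf inequality then gives (b) with error $2\sqrt{3\delta}+\delta$. This is at most $\epsilon$ for small $\delta$. ∎

*Proof of Lemma 5.* Disintegrate $P$ over $\mu$ and $P'$ over $\mu'$. This lifts the $p$-coupling to a measure $\pi$ on $\Omega\times\Omega'$, with first marginal at most $P$ and second marginal $pP'$. On its support, $F(\omega)\ge F'(\omega')$.

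Take the data of Lemma 11. The first marginal of $f'_j\pi$ has the form $h_jP$, where
$$\sum_jh_j\le1,\qquad\int h_j\,dP=pP'(f'_j).$$
It is concentrated on the compact set $C_j$ obtained by projecting $\mathrm{supp}\,\pi\cap(\Omega\times\mathrm{supp}f'_j)$ to $\Omega$.

For $\omega\in C_j$, choose a partner $\omega'$ in this intersection. Apply Lemma 10 with $B'^j$ and $\Sigma_j$, and then apply Lemma 9. By (a), this gives a neighborhood of $\omega$ and channels that produce $\Phi_{j,u}$ with relative error at most $2\epsilon$.

Cover $C_j$ by finitely many such neighborhoods $O_{ji}$, with channels $\mathcal T_m^{ji}$. Write $h_j=\sum_ih_{ji}$, where $h_{ji}\ge0$ vanishes outside $O_{ji}$. Approximate the $h_{ji}$ in $L^1(P)$ by continuous $f_{ji}\ge0$ supported in $O_{ji}$, and divide these by $\max\{1,\sum f_{ji}\}$. In this way we can ensure that $\sum f_{ji}\le1$ and that the total approximation error is at most $\epsilon$. Define
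$$\mathcal L_m(\varrho):=\mathcal R_m\Big(\bigoplus_j\sum_i\mathcal T_m^{ji}\big(f_{ji}^{1/2}\varrho f_{ji}^{1/2}\big)\Big).$$
For $\varrho=\rho_{m,u}$, the argument of $\mathcal R_m$ is asymptotically within $3\epsilon$ of $p\bigoplus_jP'(f'_j)\Phi_{j,u}$. By (b), the final error is at most $4\epsilon$. Since $\epsilon$ is arbitrary, Lemma 5 follows. ∎

## Proof of Lemma 6

We use two standard facts on finite-range interactions on the infinite lattice ([27], Secs. 5.3 and 6.2). Let $\mathfrak p(\kappa):=\lim N^{-1}\ln\mathrm{Tr}\,e^{-K}$ be the pressure.

(F1) If a translation-invariant state $\omega$ satisfies $\mathfrak p(\kappa+w)\ge\mathfrak p(\kappa)-\omega(w)$ for all local self-adjoint $w$, then it is an equilibrium state. In particular, it is a Kubo–Martin–Schwinger (KMS) state for the dynamics generated by $K$.

(F2) At a given inverse temperature, a state of the spin algebra is KMS for at most one dynamics.

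Every phase $\omega$ defines a translation-invariant state: $\omega(a)$ is the value at $\omega$ of the spatial average of $a$. Let $o$ be the identity coset in $\mathcal X$. If $\mathcal X$ is disconnected, we assign a fixed large distance to points in different components.

**Lemma 12.** *Let $\hat\rho$ be thermal. There is $c>0$ such that, for all phases $\omega$ and all $g\in G$,*
$$e_\omega(g):=\omega(\kappa^g-\kappa)\ge c\,\mathrm{dist}(go,o)^2 .$$

*Proof.* For $f\ge0$ with $P(f)>0$, let $\varrho$ be the state proportional to $\rho^{1/2}f\rho^{1/2}$. Then $\varrho\le C\rho$, so $D(\varrho\|\rho)=O(1)$. By Eq. (S5), the limiting distribution of phases in $\varrho$ is $fP/P(f)$.

For $W=\sum_xw_x$, the Gibbs variational principle gives
$$\ln\mathrm{Tr}\,e^{-K-W}\ge\ln\mathrm{Tr}\,e^{-K}-D(\varrho\|\rho)-\mathrm{Tr}\,\varrho W .$$
Divide by $N$, take the limit, and concentrate $f$ near $\omega$. This shows that every phase satisfies the hypothesis of (F1).

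Since $\mathfrak p(\kappa^g)=\mathfrak p(\kappa)$, we get $e_\omega(g)\ge0$. If equality holds, then $\omega$ also satisfies the hypothesis of (F1) for $\kappa^g$. By (F2), $K$ and $K^g$ generate the same dynamics, so $g\in\mathrm{Sym}(\hat\rho)$. Thus $o$ is the only minimum of $e_\omega$ on $\mathcal X$.

We next show that this minimum is nondegenerate. Let $A$ and $B$ range over self-adjoint sums of translates of local operators, and let $b(A,B)$ be the value of $[A,[K,B]]/N$ at $\omega$. For every unitary $U$,
$$\mathrm{Tr}\,\varrho(U^\dagger KU-K)=D(U\varrho U^\dagger\|\rho)-D(\varrho\|\rho)\ge-O(1).$$
Take $U=e^{-isA}$ and expand in $s$, with remainder $O(|s|^3N)$. It follows that $[K,A]/N$ vanishes at every phase and that $b(A,A)\ge0$. The Jacobi identity then shows that $b$ is symmetric.

The Hessian of $e_\omega$ in the direction $u$ is $b(H_u,H_u)$. Suppose that it vanishes. By the Cauchy–Schwarz inequality, $b(A,H_u)=0$ for all $A$. This means that $\omega([a,J_u])=0$ for every local $a$, so $\omega$ is invariant under the dynamics generated by $J_u$.

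Hence $\omega$ is KMS for the dynamics of $K$ conjugated by that of $J_u$. By (F2), the two dynamics commute. Differentiating on local operators shows that $[K,J_u]$ commutes with every local operator. Being traceless, it vanishes on large tori. Then $\mathrm{Tr}J_u^2=-i\,\mathrm{Tr}(H_u[K,J_u])=0$, so $[K,H_u]=0$. Thus $u$ lies in the Lie algebra of $\mathrm{Sym}(\hat\rho)$.

The functions $e_\omega$ form a compact subset of a finite-dimensional space of smooth functions on $\mathcal X$. Each has a unique nondegenerate minimum at $o$, so $c$ can be chosen uniformly. ∎

*Proof of Lemma 6(i).* Let $g\in\mathrm{Sym}(\hat\rho)$. Covariance and $p>0$ imply $\|\sigma_m^g-\sigma_m\|_1\to0$. For an i.i.d. output, restriction to one site proves the claim. For a thermal output,
$$\int e'_{\omega'}(g)\,dP'=\lim\frac{\mathrm{Tr}[(\sigma_m-\sigma_m^g)K'^g]}{N'}=0,$$
and Lemma 12 gives $g\in\mathrm{Sym}(\hat\sigma)$. ∎

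*Proof of Lemma 6(ii).* For an i.i.d. input, perform tomography on the sites and report the nearest point of the orbit. The orbit is an embedded copy of $\mathcal X$, so Chebyshev's inequality proves the claim.

For a thermal input, tomography can be too noisy because of critical fluctuations. We minimize a measured energy instead.

Write $K^g=\sum_\alpha\phi_\alpha(go)A_\alpha$. Here the $A_\alpha$ form a basis of the finite-dimensional real span of the $K^g$, and the $\phi_\alpha$ are smooth on $\mathcal X$. Take pointers $(\hat x_\alpha,\hat p_\alpha)$ in a fixed Gaussian vector $\varphi$. Apply
$$U=\exp\Big(-i\sum_\alpha A_\alpha\otimes\hat p_\alpha/\sqrt N\Big)$$
and measure $a_\alpha=\hat x_\alpha/\sqrt N$. Report a measurably chosen minimizer of $E_a(x):=\sum_\alpha\phi_\alpha(x)a_\alpha$.

By Duhamel's formula and $\|[A_\alpha,A_\beta]\|=O(N)$, the operator $U^\dagger\hat x_\alpha U-\hat x_\alpha-A_\alpha/\sqrt N$ is a function of $\hat p$ with norm at most $C|\hat p|$. The commuting operators $\hat a_\alpha:=U^\dagger\hat x_\alpha U/\sqrt N$ therefore satisfy, for every spin vector $\psi$,
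$$\|(\hat a_\alpha-A_\alpha/N)\,\psi\otimes\varphi\|\le C\|\psi\|/\sqrt N. \tag{S28}$$

Suppose first that the state is $\rho_m$. By Eq. (S28) and Duhamel's formula, the characteristic function of $a$ converges to that of $(A_\alpha/N)$ under $P$. Let $a^*$ be the nearest point to $a$ among the values of $(A_\alpha/N)$ at the phases. Then $|a-a^*|\to0$ in probability.

The derivative of $K^{\exp(su)}$ at $s=0$ is $J_u$. Put $\nu=E_i-E_j$. Then $\lambda_i+\lambda_j=|\lambda_i-\lambda_j|\coth(|\nu|/2)$ for $\nu\neq0$, and $\nu^2\coth(|\nu|/2)\le3|\nu|+|\nu|^3$. So Eq. (S2) gives $\langle J_u^2\rangle=O(N)$. By Eq. (S28), the gradient $\nabla E_a(o)$ has second moment $O(1/N)$.

Apply Lemma 12 to $E_{a^*}$ and Taylor's formula to $E_a-E_{a^*}$. With $r=\mathrm{dist}(x,o)$, we obtain
$$E_a(x)-E_a(o)\ge(c-C|a-a^*|)\,r^2-|\nabla E_a(o)|\,r .$$
Hence, with probability tending to one, every minimizer has $r\le(2/c)|\nabla E_a(o)|$. Chebyshev's inequality gives the required bound at $g=e$.

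Equation (S28) holds for all vectors, and the span of the $A_\alpha$ is invariant under $G$. The same argument therefore applies to each $\rho_m^g$, with constants uniform in $g$. Dominated convergence gives the Haar average. ∎

## Proof of Theorem 3

Coherence bits at rate $R$ have trivial symmetry subgroup. Their spectrum is the point mass at $F^q=R/(4q(1-q))$. By Theorem 1, they can be converted into $\hat\sigma$ if and only if every spectrum of $\hat\sigma$ satisfies $F^q\le R/(4q(1-q))$ almost surely, for all $q$.

It suffices to check $q=1/2$, because at every phase
$$F^q\le\frac{F^{1/2}}{4q(1-q)}. \tag{S29}$$
The corresponding single-copy inequality appears in Ref. [6]. To prove Eq. (S29), multiply $Y$ in Eq. (S8) by a phase factor so that $\zeta(Y)$ is real, and put $B=(Y+Y^\dagger)/2$. Then $\zeta(B)=\zeta(Y)$, and
$$\|B\|_{1/2}\le\frac{\Gamma(Y^\dagger,Y)^{1/2}+\Gamma(Y,Y^\dagger)^{1/2}}2\le\frac{\|Y\|_q}{2\sqrt{q(1-q)}} .$$

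Thus $C_{\rm cost}(\hat\sigma)$ is the least $R\ge0$ such that $F^{1/2}\le R$ almost surely in every spectrum. Since every subsequence contains a good one, this is Eq. (5).

If coherence bits could be distilled at a rate $R>0$, the "only if" part of Theorem 1 would give $F^q\ge R/(4q(1-q))$ almost surely. The integral of this bound over $q$ diverges. This contradicts the boundedness of Eq. (S25). Hence $C_{\rm dist}(\hat\sigma)=0$. ∎

## The information spectrum in a unique phase

For an i.i.d. sequence, $\mathsf F^q$ is a normalized sum of single-site terms, so its variance tends to zero.

Suppose that $\hat\rho$ is thermal and that $K$ has only one translation-invariant equilibrium state. By the proof of Lemma 12 and (F1), all phases define that state. Hence the spatial average of every local operator has vanishing variance.

Each entry of $m\mathsf F^q$ is a translation-invariant element of $\mathcal Q$. Averaging its decomposition over translations and truncating the range, we approximate the entry of $\mathsf F^q$ in norm, uniformly in $m$, by combinations of finitely many spatial averages with bounded coefficients. Its variance therefore also tends to zero, and every information spectrum is a point mass.
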